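# Two steps of delay remove the Monte Carlo barrier in feedback-driven recurrent quantum neural networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A feedback-driven recurrent quantum neural network is evaluated by repeating measurements, and the available error bounds require of order $\varepsilon^{-2}$ shots per time step for accuracy $\varepsilon$. We ask how this cost changes if the output may arrive a few time steps late, with the circuits, the linear feedback and the linear readout left as they are. For every nontrivial analytic contractive state-space system we find a sharp threshold. Without delay, the optimal number of shots is of order $\varepsilon^{-2}$. With one step of delay, it still exceeds every power of $\log(1/\varepsilon)$. With two steps, a power of $\log(1/\varepsilon)$ suffices. Two steps also give a power saving for all contractive Barron-type systems. With three steps, any contractive or finite-memory network defined by exact probabilities can be simulated with a number of shots polynomial in its size, weight magnitudes, memory length and $\log(1/\varepsilon)$, with an exponent independent of the dimension. Measurement feedback can therefore correct its own shot noise while keeping pace with the input.

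## 1 Introduction

Feedback-driven quantum reservoirs process a time series by measuring a circuit and using the outcomes to set the rotation angles at the next time step. Gonon, Martínez-Peña and Ortega (2026), cited below as GMO, developed an approximation theory for one such architecture, the recurrent quantum neural network (RQNN). They proved error bounds for contractive state-space systems, and universality for fading memory filters with a linear readout.

Their theorems concern exact measurement probabilities. Estimating these from $S$ shots adds an error of order $S^{-1/2}$ (GMO, Appendix E), so each further decimal digit multiplies the number of measurements by one hundred. This looks unavoidable when the readout can only form weighted sums of random outcomes.

A recurrent network, however, can pass its outcomes through the feedback loop before it reports an answer. In this paper we ask how many shots such waiting saves. We show that the saving is exponential, and that exactly two time steps are needed to obtain it.

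### 1.1 Related literature

The feedback protocol is due to Kobayashi et al. (2024), and Murauer et al. (2025) feed back individual measurement strings. The circuits used by GMO come from Gonon and Jacquier (2023), whose bounds were extended to hardware noise by Gonon, Jacquier and Mordarski (2026). Sampling noise in reservoir computing is analysed by Hu et al. (2023), Ehlers et al. (2024) and Baumann et al. (2026). The sampling errors in these works have the Monte Carlo order.

Outside the recurrent setting, Liu et al. (2025) design models for single-shot inference. Seo (2026) replaces sampling by amplitude estimation, which uses of order $\varepsilon^{-1}$ coherent calls to the network. We know of no earlier result relating the shot cost of an RQNN to its output delay.

Our constructions use several known ideas:

- recovering a number from rough estimates of its dyadic multiples modulo one (Kitaev, 1995);
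- the OR reduction of Høyer and Špalek (2005), followed by an expansion into parities as in Takahashi and Tani (2011);
- arithmetic modulo small primes (Beame et al., 1986), which also underlies constant-depth threshold circuits for analytic functions of binary inputs (Reif and Tate, 1992);
- families of shifted grids (Kolmogorov, 1957).

Together these suggest that a static analytic function is cheap to evaluate at some constant depth. They do not identify the minimal depth, or handle a recursion that receives a new real input at every step. Our lower bound at delay one uses a halving argument for sparse polynomials in the spirit of Wigderson and Yehudayoff (2012). See De et al. (2016) for related inequalities.

### 1.2 Contributions

Let $T_L(\varepsilon)$ be the least total number of shots per time step that achieves error $\varepsilon$ with output delay $L$.

- Theorem 4.4 gives lower bounds at delays zero and one. They apply to each individual filter that depends on its present input, with no restriction on the number of qubits or the size of the weights.
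- Theorem 4.6 shows that, for nontrivial analytic contractive systems,
$$T_0(\varepsilon)\asymp\varepsilon^{-2},\qquad T_1(\varepsilon)\ge e^{c\sqrt{\log(1/\varepsilon)}},\qquad T_2(\varepsilon)=(\log(1/\varepsilon))^{\Theta(1)}.$$
For the Barron-type systems of GMO, it shows that their sampling rate is optimal without delay and can be improved by a power at delay two.
- Theorem 4.7 converts an RQNN with exact probabilities into a finite-shot RQNN with delay three. The overhead is polylogarithmic in the accuracy, with a dimension-free exponent.

### 1.3 Outline

Section 2 fixes the target systems and Section 3 defines finite-shot RQNNs. Section 4.1 collects three tools, Section 4.2 gives the lower bounds, and Sections 4.3 and 4.4 give the upper bounds. Section 5 concludes. All proofs are in the appendix.

## 2 Background on filters and state-space systems

Inputs are sequences $z=(z_t)_{t\in\mathbb Z}$ in $D_d=[-1,1]^d$. A filter $U$ maps inputs to sequences in a Euclidean space, and all our filters are causal and time-invariant. We say that $U$ ***depends on the present input*** if, for some fixed past $(z_t)_{t<0}$, the map $z_0\mapsto U(z)_0$ is continuous and nonconstant.

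A continuous map $F:\mathbb R^N\times\mathbb R^d\to\mathbb R^N$ is ***contractive*** if, for some $\lambda\in(0,1)$,
$$\|F(x,z)-F(x',z)\|\le\lambda\|x-x'\|\qquad(x,x'\in\mathbb R^N,\ z\in D_d).$$
Put $r=1+\max_{z\in D_d}\|F(0,z)\|/(1-\lambda)$, and let $\mathcal B$ be the closed ball of radius $r$ about the origin. Then
$$\|F(x,z)\|\le r-(1-\lambda)\quad\text{on }\mathcal B\times D_d.\tag{1}$$
The equation $x_t=F(x_{t-1},z_t)$ has a unique bounded solution $U^F(z)$, and this solution lies in $\mathcal B$.

We call $F$ ***nontrivial*** if $U^F$ is not constant. In that case $U^F$ depends on the present input. Otherwise every solution would satisfy $x_t=F(x_{t-1},0)$ and would equal the fixed point of $F(\cdot,0)$.

We call $F$ ***Barron-type*** if its components are integrable and $\int(1+\|\xi\|^4)|\widehat F_j(\xi)|\,d\xi<\infty$. The systems in GMO, Theorem 4.6, are contractive and Barron-type.

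The letters $c,C$ denote positive constants that may change from line to line.

## 3 Finite-shot recurrent quantum neural network architecture

**One shot.** A circuit of GMO ends with a measurement of two target qubits, with outcome in $\{0,1,2,3\}$. Record $-1$ for the outcomes $1,2$ and $+1$ otherwise. By GMO, Proposition 4.1, a circuit with $n$ blocks, fed with state $x$ and input $z$, produces a sign with mean
$$f(x,z)=\frac1n\sum_{i=1}^n\cos(\gamma^i)\cos\big(b^i+a^i\cdot(x,z)\big).\tag{2}$$
The *ideal* RQNN has $N$ such circuits and state map $\bar F_j=Rf_j$, for a scale $R>0$. With $S$ shots per circuit, $f_j$ is replaced by an average of $S$ signs. Averages are linear, and $x$ enters (2) only through linear forms. We may therefore take the $NS$ signs themselves as the state.

**Finite-shot networks.** A ***$T$-shot RQNN*** is a Markov chain $X_t\in\{\pm1\}^T$ whose coordinates are independent given $X_{t-1}$, with means $f_j(X_{t-1},z_t)$ of the form (2). The number of blocks is arbitrary. This class contains every sampled network of GMO with $NS=T$. Conversely, each member is such a network with $T$ circuits and one shot per circuit.

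The network has the ***echo state property*** if each input admits a unique sequence of laws for $X_t$, $t\in\mathbb Z$, compatible with the transitions. All networks we construct are ***acyclic***, meaning that $f_j$ depends only on the input and on state coordinates of index less than $j$. An acyclic network forgets its state after $T$ steps, so it has the echo state property.

**Elementary circuits.** A circuit with $n=1$ and $\gamma^1=0$ is ***elementary***. It amounts to rotating one qubit and measuring it. The outcome has mean $\cos\alpha$, where the *angle* $\alpha$ is any affine function of $(X_{t-1},z_t)$. The angle $0$ gives the constant $1$, so we need not distinguish affine from linear forms in the state. For a sign $x$ we have
$$\cos\big(\alpha+\tfrac\pi2(1-x)\big)=x\cos\alpha.\tag{3}$$
In particular, an elementary circuit can copy a sign, or multiply several signs, without error. Circuits with different numbers of blocks can be brought to a common $n$ by repeating blocks.

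**Shot complexity.** Let $T_L(U,\varepsilon)$ be the least $T$ for which there are a $T$-shot RQNN with the echo state property and a matrix $W$ such that
$$\sup_z\sup_t\ \mathbb E\,\|WX_t-U(z)_{t-L}\|\le\varepsilon.$$
The network reads one input and emits one output at every step, whatever the delay $L$. Copying the state shows that $T_{L+1}\le2T_L$. We address two questions.

- Is the Monte Carlo cost $\varepsilon^{-2}$ necessary?
- If not, what is the smallest delay at which the cost is polylogarithmic?

## 4 Shot complexity of recurrent quantum neural networks

The upper bounds follow one plan. To compute a number $y$ accurately, we estimate each of $y,2y,4y,\dots$ roughly and only modulo one. We then combine these estimates without adding noise.

### 4.1 Exact evaluation and approximation modulo one

Write $\langle a\rangle$ for the representative of $a$ modulo one in $[-\frac12,\frac12)$.

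The first tool transfers the constructions of Høyer and Špalek and of Takahashi and Tani to the feedback loop. It is proved in Appendix A.1.

**Proposition 4.1.** *Let $\ell_1,\dots,\ell_m$ be linear forms in the state of an acyclic network, with integer values in $[-M,M]$, where $M\in\mathbb N$. Let $\Phi:\mathbb Z^m\to\mathbb R$ be arbitrary. Adding at most $4(2M+1)^{2m}$ elementary circuits gives an acyclic network in which $\Phi(\ell_1(X_t),\dots,\ell_m(X_t))$ almost surely equals a fixed linear form in $X_{t+2}$.*

The cost is exponential in $m$, so we need a version of phase estimation in which each term involves only boundedly many estimates. The following one is proved in Appendix A.2.

**Lemma 4.2.** *For real numbers $\phi_0,\dots,\phi_K$, put*
$$\hat y=\langle\phi_0\rangle+\sum_{q=1}^K2^{-q}\langle\phi_q-2\phi_{q-1}\rangle.\tag{4}$$
*Then $|\hat y|\le1$. If $|y|\le\frac14$ and $|\langle\phi_q-2^qy\rangle|\le\frac18$ for all $q$, then $|\hat y-y|\le2^{-K}/8$.*

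Proposition 4.1 uses up both steps of delay, so the $\phi_q$ must already be linear forms in $X_t$. Estimating $2^qy$ itself by averaging would cost of order $4^q$ shots. The next result shows that its class modulo one is much cheaper. It is proved in Appendix A.3.

**Proposition 4.3.** *Let $D,k\in\mathbb N$, $B\ge2$ and $\eta\in(0,\frac14]$. There is an integer $2\le p_*\le C_D(k\log B+\log(1/\eta))$ such that the following holds with $J=\lceil Dp_*^2/\eta^2\rceil$. For every real polynomial $\Gamma$ on $\mathbb R^D$ of degree at most $k$, there are real trigonometric polynomials $H_p$, indexed by the primes $p\le p_*$, with these properties.*

1. *$H_p$ has period $p$ and degree at most $J$ in each variable, and its Fourier coefficients have modulus at most one.*
2. *If $Z\in\mathbb Z^D\cap[-B,B]^D$, and each $u_p\in\mathbb R^D$ is within sup-norm distance $\frac12-\eta$ of $Z+p\mathbb Z^D$, then*
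$$\Big|\Big\langle\sum_pH_p(u_p)-\Gamma(Z)\Big\rangle\Big|\le\eta.$$

None of these bounds involves the coefficients of $\Gamma$. Multiplying $\Gamma$ by $2^q$ therefore costs nothing.

### 4.2 Lower bounds at delays zero and one

**Theorem 4.4.** *Suppose that $U$ depends on the present input. There is $c>0$ such that, for all sufficiently small $\varepsilon$,*
$$T_0(U,\varepsilon)\ge c\varepsilon^{-2},\qquad T_1(U,\varepsilon)\ge e^{c\sqrt{\log(1/\varepsilon)}},\qquad T_L(U,\varepsilon)\ge\log_2(c/\varepsilon)\ \text{ for all }L.$$

The proof is in Appendix B. At delay one, small output noise forces the readout to be close to a sparse polynomial in the preceding outcomes. A sparse polynomial that is nearly constant for one typical input is then nearly the same constant for all inputs.

### 4.3 Approximation bounds for state-space filters

For a contractive $F$, put $D=N+3d$ and $\mathcal K=[-r-1,r+1]^D$, and define the three-step map
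$$G(x,z,z',z'')=F\big(F(F(x,z),z'),z''\big).$$
The following bound is proved in Appendix C.1.

**Proposition 4.5.** *Let $F$ be contractive and continuously differentiable, and let $\varepsilon\in(0,\frac12)$. Suppose that each component of $G$ is within $\varepsilon$ of a polynomial of degree at most $k\in\mathbb N$, uniformly on $\mathcal K$. Then an acyclic network of at most*
$$C\big(k+\log(1/\varepsilon)\big)^{\kappa}$$
*elementary circuits approximates $U^F$ with delay two and error $C\varepsilon$. The exponent $\kappa$ depends only on $D$. The constant $C$ depends only on $D$ and on upper bounds for $r$, for $1/(1-\lambda)$ and for the Lipschitz constant of $G$ on $\mathcal K$.*

Together with Theorem 4.4, this gives our main result. The proof is in Appendix C.2.

**Theorem 4.6.** *Let $F$ be contractive and nontrivial, and either $C^\infty$ or Barron-type. Write $T_L(\varepsilon)=T_L(U^F,\varepsilon)$. For all sufficiently small $\varepsilon$,*
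$$c\varepsilon^{-2}\le T_0(\varepsilon)\le C\varepsilon^{-2},\qquad e^{c\sqrt{\log(1/\varepsilon)}}\le T_1(\varepsilon)\le C\varepsilon^{-2}.$$
*At delay two the following bounds hold.*

1. *If $F$ is real analytic, then $c\log(1/\varepsilon)\le T_2(\varepsilon)\le C(\log(1/\varepsilon))^\kappa$, where $\kappa$ depends only on $N+3d$.*
2. *If $F$ is $C^\infty$, then $T_2(\varepsilon)=\varepsilon^{-o(1)}$.*
3. *If $F$ is Barron-type, then $T_2(\varepsilon)\le C\varepsilon^{-2+\delta}$, where $\delta>0$ depends only on $N$ and $d$.*

*In particular, an analytic system has polylogarithmic shot complexity at a fixed delay $L$ if and only if $L\ge2$.*

The analytic case includes contractive linear systems, contractive echo state networks with $\tanh$ activation, and contractive ideal RQNNs.

### 4.4 Universal simulation

The exponent in Theorem 4.6 depends on the dimension. When the target is itself an ideal RQNN, one more step of delay removes this dependence. The proof is in Appendix D.

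**Theorem 4.7.** *Consider an ideal RQNN with $N$ circuits, $n$ blocks and scale $R$, whose weight vectors satisfy $\|a^{i,j}\|_1\le A$. For $\tau\in\mathbb N$, let $\bar U_\tau(z)_t$ be its state at time $t$ when it is started from zero at time $t-\tau$. There is an absolute constant $C$ such that, for $\varepsilon\in(0,1)$,*
$$T_3(\bar U_\tau,\varepsilon)\le\big(Nn\tau(A+2)(R+2)\log(e/\varepsilon)\big)^C.$$
*The bound is achieved by an acyclic network of elementary circuits.*

The delay does not grow with $\tau$, because a single measurement round both advances the recursion and corrects the sampling errors of the preceding round.

If the ideal network is $\lambda$-contractive on $[-R,R]^N$, its filter is within $\lambda^\tau R\sqrt N$ of $\bar U_\tau$, so a logarithmic $\tau$ suffices. The universal networks of GMO, Theorem 4.8, have finite memory, and their preprocessing matrices can be absorbed into the weights. Theorem 4.7 therefore applies to their approximants of arbitrary fading memory filters as well.

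## 5 Conclusions

For RQNNs with linear readout, the Monte Carlo rate is the price of answering immediately. Two steps of delay give a power saving on the Barron-type class and an exponential saving for analytic systems. For the exponential saving, two steps are also necessary.

The bounds at delay one do not match, and we do not determine the exact order of $T_1$. The exponents in the upper bounds are not optimized. The constructions assume exact gates and use large, precisely specified weights, so robustness to hardware noise and trainability remain to be studied. Finally, elementary circuits are easy to simulate classically. The results concern the measurement cost of this architecture and do not assert a quantum speed-up.

# Appendix

## A Proofs for Section 4.1

### A.1 Proof of Proposition 4.1

The form $\ell=\sum_i(2M+1)^{i-1}\ell_i$ determines all the $\ell_i$. It takes values in an interval of $V=(2M+1)^m$ integers. It therefore suffices to represent $\mathbf 1\{\ell(X_t)=w\}$ for each $w$ in this interval.

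Put $\rho=\lceil\log_2V\rceil$. At time $t+1$, measure signs $y_{w,i}$, $0\le i<\rho$, with angles $\pi(\ell(X_t)-w)/2^i$. If $\ell(X_t)=w$, they all equal $1$. Otherwise $\ell(X_t)-w$ is an odd multiple of $2^i$ for some $i<\rho$, and then $y_{w,i}=-1$. Hence, almost surely,
$$\mathbf 1\{\ell(X_t)=w\}=\prod_{i<\rho}\frac{1+y_{w,i}}2=2^{-\rho}\sum_{E\subseteq\{0,\dots,\rho-1\}}\ \prod_{i\in E}y_{w,i}.$$
By (3), each product on the right is the outcome of one elementary circuit at time $t+2$. The number of new circuits is $V(\rho+2^\rho)\le4V^2$. ∎

### A.2 Proof of Lemma 4.2

The first claim follows from $|\langle a\rangle|\le\frac12$. For the second, put $e_q=\langle\phi_q-2^qy\rangle$. Both $|y+e_0|$ and $|e_q-2e_{q-1}|$ are at most $\frac38$. Thus $\langle\phi_0\rangle=y+e_0$ and $\langle\phi_q-2\phi_{q-1}\rangle=e_q-2e_{q-1}$. The sum (4) telescopes to $y+2^{-K}e_K$. ∎

### A.3 Proof of Proposition 4.3

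Chebyshev's estimate states that $\prod_{p\le x}p\ge e^{cx}$ for $x\ge2$. So we can choose $p_*$ of the stated size with
$$P:=\prod_{p\le p_*}p\ge(k+1)^DB^k/\eta.$$
Round each coefficient of $\Gamma$ to the nearest multiple of $1/P$. This changes $\Gamma$ by at most $\eta/2$ on $[-B,B]^D$.

The integers $P/p$ have greatest common divisor one, so every multiple of $1/P$ is an integer combination of the numbers $1/p$. The rounded polynomial is therefore $\sum_p\Gamma_p/p$, where each $\Gamma_p$ has integer coefficients.

For $Z\in\mathbb Z^D$, let $h_p(Z)\in[0,1)$ be the fractional part of $\Gamma_p(Z)/p$. It has period $p$ in each variable. Extend $h_p$ to be constant on the unit cubes centred at lattice points. Let $H_p$ be its convolution with the product of Fejér kernels of degree $J$ and period $p$. Property 1 is then immediate.

The Fejér kernel of period one is a probability density bounded by $1/(4Jx^2)$ on $[-\frac12,\frac12]$. Its mass outside $[-\eta/p,\eta/p]$ is thus at most $p/(2J\eta)$. The function $h_p$ equals $h_p(Z)$ on the open cube of radius $\eta$ about $u_p$, so
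$$|H_p(u_p)-h_p(Z)|\le\frac{Dp}{2J\eta}.$$
These errors sum to at most $Dp_*^2/(2J\eta)\le\eta/2$, which proves property 2. ∎

## B Proofs for Section 4.2

### B.1 Auxiliary lemmas

**Lemma B.1.** *Let $\theta(u)=\beta+\omega u$ on $[0,1]$, and put $s=\max|\sin\theta|$.*

*(a) For $0<\delta\le\frac12$, the set $\{|\sin\theta|<\delta s\}$ has measure at most $14\delta$. In particular, $\int_0^1\sin^2\theta\ge cs^2$ with an absolute $c>0$.*

*(b) There is a sign $\sigma$ with $0\le1-\sigma\cos\theta\le2s^2$ on $[0,1]$.*

*Proof.* (a) If $s\ge2|\omega|$, then $|\sin\theta|\ge s/2$ and the set is empty. Otherwise, on this set $\theta$ lies in intervals of length $\pi\delta s$ centred at points of $\pi\mathbb Z$. At most $|\omega|/\pi+2$ of these meet the range of $\theta$. The measure is therefore at most $\delta s+2\pi\delta s/|\omega|\le14\delta$. Taking $\delta=1/28$ gives the integral bound.

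(b) The case $s=1$ is trivial. If $s<1$, then $\cos\theta$ has constant sign and $|\cos\theta|\ge1-s^2$. ∎

**Lemma B.2.** *Let $x_1,\dots,x_T$ be independent signs with means $\cos\theta_j$. For all real $w_j$ and $g$,*
$$\sum_j|w_j|\sin^2\theta_j\le C\sqrt T\ \mathbb E\Big|\sum_jw_jx_j-g\Big|.$$

*Proof.* Let $x'$ be an independent copy of $x$. The variables $\Delta_j=x_j-x_j'$ are independent and symmetric, with $\mathbb E|\Delta_j|=\sin^2\theta_j$. Khintchine's inequality and Cauchy–Schwarz give
$$2\,\mathbb E\Big|\sum_jw_jx_j-g\Big|\ge\mathbb E\Big|\sum_jw_j\Delta_j\Big|\ge c\,\mathbb E\Big(\sum_jw_j^2\Delta_j^2\Big)^{1/2}\ge\frac c{\sqrt T}\sum_j|w_j|\,\mathbb E|\Delta_j|.\qquad∎$$

**Lemma B.3.** *Let $\mu,\nu$ be product probability measures on $\{\pm1\}^T$ whose means satisfy $|m_j^\nu-m_j^\mu|\le\Lambda(1-(m_j^\mu)^2)$. If a multilinear polynomial $P$ has at most $\rho\ge1$ monomials, then*
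$$\mathbb E_\nu|P|\le(1+2\Lambda T)^{\log_2\rho}\,\mathbb E_\mu|P|.$$

*Proof.* Fix $\mu$, and let $A(\rho)\ge1$ be the best constant valid for all such $\nu$ and $P$. A single monomial has constant modulus, so $A(1)=1$.

Let $\rho\ge2$. For a coordinate $j$, write $P=P_0+x_jP_1$ with $P_0,P_1$ independent of $x_j$. One of these two, say $P^{(j)}$, has at most $\lfloor\rho/2\rfloor$ monomials. Since $|a+b|+|a-b|=2\max(|a|,|b|)$,
$$\mathbb E_\mu|P|\ge(1-|m_j^\mu|)\,\mathbb E_\mu|P^{(j)}|\ge\tfrac12\big(1-(m_j^\mu)^2\big)\mathbb E_\mu|P^{(j)}|.$$

Pass from $\mu$ to $\nu$ one coordinate at a time. Every intermediate measure satisfies the hypothesis. Since $\big||a+b|-|a-b|\big|=2\min(|a|,|b|)$, step $j$ changes the expectation of $|P|$ by at most
$$|m_j^\nu-m_j^\mu|\,A(\lfloor\rho/2\rfloor)\,\mathbb E_\mu|P^{(j)}|\le2\Lambda A(\lfloor\rho/2\rfloor)\,\mathbb E_\mu|P|.$$
Hence $A(\rho)\le(1+2\Lambda T)A(\lfloor\rho/2\rfloor)$, and induction finishes the proof. ∎

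### B.2 Proof of Theorem 4.4

Consider a $T$-shot network with delay $L$ and error $\varepsilon$. Fix all inputs except $z_{-L}$, and let $z_{-L}$ move along a segment parametrized affinely by $u\in[0,1]$. By hypothesis, we can arrange that some coordinate $g(u)$ of $U(z)_{-L}$ is continuous and nonconstant. Let $Y$ be the corresponding coordinate of $WX_0$, and put
$$v=\int_0^1\!\!\int_0^1|g(u)-g(u')|\,du\,du'>0.$$

The variable $Y$ has at most $2^T$ possible values. Their $\varepsilon$-neighbourhoods must cover the interval $g([0,1])$. This proves the third bound.

**Reduction to elementary circuits.** The law of $X_{-L-1}$ does not depend on $u$. To see this, keep the laws for one value of $u$ up to time $-L-1$ and propagate them with another value. By the echo state property, the result is the sequence of laws for the second value.

Since $\cos\gamma\cos\alpha=\frac12\cos(\alpha+\gamma)+\frac12\cos(\alpha-\gamma)$, each shot can be generated by choosing one of $2n$ elementary circuits uniformly at random. These choices do not depend on $u$ either. By Fubini's theorem, we can fix $X_{-L-1}$ and all the choices at times $-L,\dots,0$ so that
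$$\int_0^1\mathbb E_u|Y-g(u)|\,du\le\varepsilon.\tag{5}$$
Now $x=X_{-L}$ has independent coordinates with means $\cos\theta_j(u)$, where each $\theta_j$ is affine. Put $s_j=\max|\sin\theta_j|$. Below, $\bar{\mathbb E}$ denotes $\int_0^1\mathbb E_u\,du$.

**Delay zero.** Here $Y=\sum_jw_jx_j$. By Lemmas B.1 and B.2 and by (5), for all $u,u'$,
$$|\mathbb E_uY-\mathbb E_{u'}Y|\le2\sum_j|w_j|s_j^2\le C\sum_j|w_j|\int_0^1\sin^2\theta_j\le C\sqrt T\varepsilon.$$
Thus $v\le2\varepsilon+C\sqrt T\varepsilon$, which proves the first bound.

**Delay one.** Here $Y=\sum_{k=1}^Tw_ky_k$. Given $x$, the signs $y_k$ are independent with means $\cos\alpha_k(x)$, where $\alpha_k$ is affine and does not depend on $u$. Put $e_k=\bar{\mathbb E}\sin^2\alpha_k(x)$. Lemma B.2, applied conditionally on $x$, gives
$$\sum_k|w_k|e_k\le C\sqrt T\varepsilon.\tag{6}$$

We claim that for each $k$ there is a signed monomial $\chi_k$ with
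$$\bar{\mathbb E}\,|\cos\alpha_k(x)-\chi_k(x)|\le CT^2e_k.\tag{7}$$
Write $\alpha_k(x)=b+a\cdot x$, and let $\operatorname{d}(\cdot)$ denote distance to $\pi\mathbb Z$. Then $\bar{\mathbb E}\operatorname{d}(\alpha_k(x))^2\le\pi^2e_k/4$.

Resampling $x_j$ preserves the law of $x$. It changes $\alpha_k(x)$ by $\pm2a_j$ with probability $\frac12\sin^2\theta_j(u)$. The triangle inequality for $\operatorname{d}$ therefore gives
$$\tfrac12\operatorname{d}(2a_j)^2\int_0^1\sin^2\theta_j\le\pi^2e_k.$$
By Lemma B.1(a), it follows that $s_j^2\operatorname{d}(2a_j)^2\le Ce_k$.

Draw $x^\circ$ independently from the law of $x$ under $\bar{\mathbb E}$. By Lemma B.1(b), $x_j\ne x_j^\circ$ has probability at most $2s_j^2$. In the identity
$$\alpha_k(x)=\alpha_k(x^\circ)-\sum_j2a_jx_j^\circ\,\mathbf 1\{x_j\ne x_j^\circ\},$$
round $\alpha_k(x^\circ)$ and each $2a_jx_j^\circ$ to the nearest multiple of $\pi$. Call the result $\tilde\alpha(x)\in\pi\mathbb Z$. Then $\cos\tilde\alpha(x)$ is a signed monomial in $x$, and
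$$|\cos\alpha_k-\cos\tilde\alpha|\le\tfrac12(\alpha_k-\tilde\alpha)^2\le\frac{T+1}2\Big(\operatorname{d}(\alpha_k(x^\circ))^2+\sum_j\operatorname{d}(2a_j)^2\,\mathbf 1\{x_j\ne x_j^\circ\}\Big).$$
The right side has expectation at most $CT^2e_k$. Some choice of $x^\circ$ therefore gives (7).

Put $P=\sum_kw_k\chi_k$. Conditional Jensen's inequality and (5)–(7) give
$$\bar{\mathbb E}\,|P(x)-g(u)|\le\varepsilon_1:=CT^{5/2}\varepsilon.$$
By Markov's inequality, $\mathbb E_u|P-g(u)|\le2\varepsilon_1$ on a set of measure at least $\frac12$. By Lemma B.1(a), outside a set of measure $\frac14$ we have $|\sin\theta_j(u)|\ge s_j/(56T)$ for all $j$. Choose $u_0$ with both properties. For every $u$ and $j$,
$$|\cos\theta_j(u)-\cos\theta_j(u_0)|\le2s_j^2\le\Lambda\sin^2\theta_j(u_0),\qquad\Lambda=2(56T)^2.$$

Apply Lemma B.3 to $P-g(u_0)$, which has at most $T+1$ monomials. This gives
$$\frac v2\le\int_0^1|g(u)-g(u_0)|\,du\le\varepsilon_1+2\varepsilon_1(1+2\Lambda T)^{\log_2(T+1)}\le\varepsilon\,e^{C\log^2(2T)}.$$
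The second bound follows. ∎

## C Proofs for Section 4.3

### C.1 Proof of Proposition 4.5

In this proof, *polynomial size* means at most $C(k+\log(1/\varepsilon))^\kappa$, with constants as in the statement. We may assume $100r\sqrt N\varepsilon\le1-\lambda$, since otherwise the zero output has error at most $C\varepsilon$.

We first build a module. It receives a vector $\xi$ of linear forms in $X_{t-1}$, supplied by earlier coordinates of the network. It returns an approximation of $G(v)$, where $v=(\xi,z_{t-2},z_{t-1},z_t)$, as a vector of linear forms in $X_{t+2}$. In Steps 1–3 we condition on the earlier coordinates and assume $\xi\in\mathcal B$.

**Step 1: the phases.** Let $K$ be the largest integer with $2^K\varepsilon\le1/100$. Choose $1\le Q\le C/\varepsilon$ such that each $G_j$ varies by at most $\varepsilon$ over sup-norm distance $1/Q$ in $\mathcal K$. Let $\Gamma_j$ be the polynomial approximating $G_j$. Put $y_j=G_j(v)/(4r)$, so that $|y_j|\le\frac14$ by (1).

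For $s\in\{0,\frac12\}^D$, $1\le j\le N$ and $0\le q\le K$, apply Proposition 4.3 with $B=Qr+2$ and $\eta=1/100$ to
$$Z\mapsto\frac{2^q}{4r}\,\Gamma_j\Big(\frac{Z-s}Q\Big).$$
Let $H_{s,j,q}$ be the sum of the resulting $H_p$. Call $s$ *good* if $Qv+s$ is within sup-norm distance $\frac13$ of $\mathbb Z^D$. For good $s$,
$$\big|\langle H_{s,j,q}(Qv+s)-2^qy_j\rangle\big|\le\frac1{100}+\frac{2^K\cdot2\varepsilon}{4r}\le\frac1{50}.\tag{8}$$

**Step 2: sampling.** By the addition formulas, $H_{s,j,q}(Qv+s)$ is a sum of polynomially many terms
$$w\cos\alpha_1(z_{t-2})\,\cos\alpha_2(z_{t-1})\,\cos\alpha_3(\xi,z_t),$$
with $|w|\le1$ and affine $\alpha_1,\alpha_2,\alpha_3$.

A chain of three elementary circuits produces a sign in $X_t$ whose mean is this product of cosines. The first has angle $\alpha_1$ and is read at time $t-2$. The second and third are read at times $t-1$ and $t$. They have angles $\alpha_2$ and $\alpha_3$, each shifted as in (3) by the preceding sign of the chain.

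Use $M$ independent chains for each term, average their outcomes, and round each $w$ to a multiple of $1/M$. This gives a linear form $\phi_{s,j,q}$ in $X_t$. In the same way, form an average $c_i$ of $M$ signs with mean $\cos(2\pi Qv_i)$, for each $i\le D$.

By Hoeffding's inequality and a union bound, there is an $M$ of polynomial size such that, with probability at least $1-\varepsilon^2$, all the inequalities
$$|\phi_{s,j,q}-H_{s,j,q}(Qv+s)|\le\tfrac1{100},\qquad|c_i-\cos(2\pi Qv_i)|\le\tfrac1{100}\tag{9}$$
hold. The forms $M^2\phi_{s,j,q}$ and $Mc_i$ take integer values of polynomial size.

**Step 3: decoding.** Put $\hat s_i=0$ if $c_i\ge0$, and $\hat s_i=\frac12$ otherwise. Under (9) we have $\cos(2\pi(Qv_i+\hat s_i))\ge-1/100$ for all $i$, so $\hat s$ is good. With the convention $\phi_{s,j,-1}=0$, define
$$\xi_j'=4r\sum_s\sum_{q=0}^K\mathbf 1\{\hat s=s\}\,2^{-q}\langle\phi_{s,j,q}-2\phi_{s,j,q-1}\rangle.$$
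Each summand is a function of $D+1$ integer-valued linear forms of polynomial size. By Proposition 4.1, polynomially many further circuits make $\xi'$ a vector of linear forms in $X_{t+2}$.

By Lemma 4.2, $|\xi_j'|\le4r$ always holds, whatever $\xi$ is. When $\xi\in\mathcal B$ and (9) holds, the same lemma and (8) give
$$\|\xi'-G(v)\|\le\sqrt N\,r2^{-K}/2\le100r\sqrt N\varepsilon.$$
In that case $\xi'\in\mathcal B$, by (1).

**Step 4: the recursion.** Connect $m$ modules in series, where $m$ is the least integer with $\lambda^{3m}\le\varepsilon$. Put $\xi^{(0)}_t=0$. Module $l$ receives $\xi^{(l-1)}_{t-3}$ and returns $\xi^{(l)}_t$. The timing is consistent, because $\xi^{(l-1)}_{t-3}$ consists of linear forms in $X_{t-1}$. Every module runs at every time step with fixed parameters, and the network is acyclic.

The output $\xi^{(m)}_t$ depends on one call of each module. With probability at least $1-m\varepsilon^2$, all these calls satisfy (9). Since $G$ is $\lambda^3$-contractive in the state, we then have
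$$\|\xi^{(m)}_t-U^F(z)_t\|\le\lambda^{3m}r+\frac{100r\sqrt N\varepsilon}{1-\lambda^3}.$$
Otherwise the error is at most $5r\sqrt N$. The expected error is therefore at most $C\varepsilon$, uniformly in $z$ and $t$. ∎

### C.2 Proof of Theorem 4.6

All lower bounds follow from Theorem 4.4.

**Delays zero and one.** This is the sampling argument of GMO, Appendix E, arranged acyclically. Suppose that a function is an integral of cosines of affine functions against a measure of mass at most $\rho$. After division by $\rho$, it is a locally uniform limit of functions of the form (2). On a compact set, $S$ shots therefore estimate it with arbitrarily small bias and with standard deviation at most $\rho/\sqrt S$.

Each $F_j$ has such a representation on $\mathcal B\times D_d$. For Barron-type $F$, use Fourier inversion. For smooth $F$, use the Fourier series of a smooth periodic extension.

Connect $m$ estimators of $F$ in series, starting from zero, where $m$ is the least integer with $\lambda^m\le\varepsilon$. Give stage $l$ bias at most $\varepsilon$ and
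$$S_l=\big\lceil\lambda^{m-l}\varepsilon^{-2}+\log^2(1/\varepsilon)\big\rceil$$
shots per coordinate. By Hoeffding's inequality and (1), all stages contributing to a given output stay in $\mathcal B$ with probability $1-O(\varepsilon)$. The output is always bounded, so its expected error is at most
$$C\varepsilon+C\sum_l\lambda^{m-l}S_l^{-1/2}=O(\varepsilon).$$
The number of shots is $N\sum_lS_l=O(\varepsilon^{-2})$. Finally, $T_1\le2T_0$.

**Parts 1 and 2.** If $F$ is analytic, $G$ extends holomorphically to a neighbourhood of $\mathcal K$. Its Chebyshev expansion then reaches accuracy $\varepsilon$ at degree $O(\log(1/\varepsilon))$. If $F$ is $C^\infty$, Jackson's theorem gives degree $O(\varepsilon^{-a})$ for every $a>0$. In both cases, apply Proposition 4.5.

**Part 3.** Write $F=F^\flat+F^\sharp$, where $F^\flat$ contains the frequencies of norm at most $\Omega$. The components of $F^\sharp$ have Fourier mass $O(\Omega^{-4})$ and Lipschitz constant $O(\Omega^{-3})$. For large $\Omega$, the map $F^\flat$ is therefore contractive with constant $\lambda'=(1+\lambda)/2$.

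Put $x_t=U^F(z)_t$ and $h_t=F^\sharp(x_{t-1},z_t)$. Then $x_t-h_t$ is the bounded solution of the system
$$F'(x,(z,h))=F^\flat(x+h,z)$$
driven by the inputs $(z_t,h_{t-1})$.

First run the zero-delay network for $F$ with accuracy $\varepsilon\Omega^3$. At each step, estimate $F^\sharp$ at its previous output and the current input, with bias at most $\varepsilon$ and $O(1+\varepsilon^{-2}\Omega^{-8})$ shots. This gives a vector $\hat h_t$ of linear forms in $X_t$ with
$$\mathbb E\|\hat h_t-h_t\|=O(\varepsilon).$$
For large $\Omega$, it always lies in $[-1,1]^N$. When $\varepsilon\Omega^3$ is small, the cost so far is $O(\varepsilon^{-2}\Omega^{-6})$.

The map $F^\flat$ is entire and is real on real arguments. On the strip where the imaginary part has norm at most $1/\Omega$, it and its first derivatives are bounded independently of $\Omega$. The three-step map of $F'$ is thus holomorphic and uniformly bounded on a strip of width $c/\Omega$. Its Chebyshev coefficients of total degree $i$ are $O((1+c/\Omega)^{-i})$, so degree $O(\Omega\log(\Omega/\varepsilon))$ gives accuracy $\varepsilon$.

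Apply Proposition 4.5 to $F'$, whose constants are uniform in $\Omega$. Feed the resulting network with $(z_t,\hat h_{t-1})$. This is allowed because $\hat h_{t-1}$ is linear in $X_{t-1}$, and the error bound holds conditionally on $\hat h$.

Replacing $h$ by $\hat h$ changes the solution of $F'$ by at most $\sum_{i\ge1}(\lambda')^i\|\hat h_{t-i}-h_{t-i}\|$, which has mean $O(\varepsilon)$. Adding a twice-copied $\hat h_t$ to the output therefore recovers $x_t$ with delay two and error $O(\varepsilon)$. The total cost is
$$O\big(\varepsilon^{-2}\Omega^{-6}+(\Omega\log(\Omega/\varepsilon))^\kappa\big),$$
where $\kappa$ depends only on $N$ and $d$. The choice $\Omega=\varepsilon^{-1/(\kappa+3)}$ proves part 3 with $\delta=6/(\kappa+3)$.

The last assertion of the theorem follows from $T_{L+1}\le2T_L$. ∎

## D Proof of Theorem 4.7

Put $\Theta=Nn\tau(A+2)(R+2)\log(e/\varepsilon)\ge4$. In this proof, *polynomial size* means at most $\Theta^C$ with an absolute $C$.

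**Step 1: the ideal angles.** Number the $I=Nn$ blocks of the ideal network, and reduce their biases modulo $2\pi$. For $1\le l\le\tau$, let $u_{l,i}$ be the angle $b+a\cdot(x,z)$ of block $i$ at time $t_l=t-\tau+l$, in the run that defines $\bar U_\tau(z)_t$. By (2),
$$u_{1,i}=\alpha_i(z_{t_1}),\qquad u_{l+1,i}=\alpha_i(z_{t_{l+1}})+\sum_jc_{ij}\cos u_{l,j},$$
where $\alpha_i$ is affine and $\sum_j|c_{ij}|\le AR$. Moreover, $|u_{l,i}|\le V:=2\pi+A(R+1)$. Each coordinate of $\bar U_\tau(z)_t/(4R)$ has the form
$$y=\sum_jw_j\cos u_{\tau,j},\qquad\sum_j|w_j|\le\tfrac14.$$

**Step 2: the grids.** Put
$$m=100I\tau,\qquad\eta=\frac1{4m},\qquad K=\Big\lceil\log_2\frac{(R+2)N}\varepsilon\Big\rceil,$$
$$Q_\tau=\frac{2^K}\eta,\qquad Q_l=\frac{2(1+AR)}\eta\,Q_{l+1}\quad(l<\tau).$$
Then $\log Q_1$ has polynomial size.

Call a shift $s\in\{0,\frac1m,\dots,\frac{m-1}m\}$ *good* if every $Q_lu_{l,i}+s$ is within $\frac12-2\eta$ of an integer, which we denote by $Z_{l,i}$. Each pair $(l,i)$ excludes an open arc of length $1/m$, hence at most one shift. For every input, at least $99\%$ of the shifts are therefore good.

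Let $\Pi$ be a Taylor polynomial of the cosine with error at most $1/(2Q_1)$ on $[-V-1,V+1]$. Its degree can be taken to be $k=O(V+\log Q_1)$. For good $s$,
$$\Big|\Pi\Big(\frac{Z_{l,i}-s}{Q_l}\Big)-\cos u_{l,i}\Big|\le\frac1{Q_l}.\tag{10}$$

We use Proposition 4.3 with $D=1$, this $k$, $B=Q_1V+2$ and a tolerance $\eta'$ satisfying
$$4Ip_*\eta'\le\eta.\tag{11}$$
Since $p_*$ grows only logarithmically in $1/\eta'$, we can satisfy (11) with $1/\eta'$, $p_*$ and $J$ all of polynomial size.

**Step 3: one measurement round per time step.** For each shift $s$ we build $\tau$ layers, and we suppress $s$ in the notation. Layer $l$ uses affine forms $\psi_{l,i,p}$ in $(X_{t_l-1},z_{t_l})$, one for each block $i$ and each prime $p\le p_*$. At time $t_l$, it averages $M$ shots for each of
$$\cos(2\pi\nu\psi_{l,i,p}/p),\qquad\sin(2\pi\nu\psi_{l,i,p}/p),\qquad0\le\nu\le J.$$
Say that sampling *succeeds* if all these averages are within $\eta'/(2p_*(2J+1))$ of their conditional means.

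We define the forms inductively so that, for good $s$ and successful sampling,
$$\operatorname{dist}\big(\psi_{l,i,p}-Q_lu_{l,i}-s,\ p\mathbb Z\big)\le\eta.\tag{12}$$
For $l=1$, take $\psi_{1,i,p}=Q_1\alpha_i(z_{t_1})+s$.

Suppose that (12) holds at layer $l$. Then $\psi_{l,j,p}$ is within $\frac12-\eta'$ of $Z_{l,j}+p\mathbb Z$. Given a polynomial $\Gamma$ of degree at most $k$, take the $H_p$ from Proposition 4.3. In $\sum_pH_p(\psi_{l,j,p})$, replace each sine and cosine by its sample average. The result is a fixed linear form $[\Gamma]_{l,j}$ in $X_{t_l}$, and it satisfies
$$\big|\langle[\Gamma]_{l,j}-\Gamma(Z_{l,j})\rangle\big|\le2\eta'.\tag{13}$$
The error allowed in (12) does not appear in (13). This is the correction step.

Write $\Pi_l(Z)=\Pi((Z-s)/Q_l)$, and define
$$\psi_{l+1,i,p}=Q_{l+1}\alpha_i(z_{t_{l+1}})+s+p\sum_j\Big[\frac{Q_{l+1}c_{ij}}p\,\Pi_l\Big]_{l,j}.$$
By (10), (11) and (13), its error modulo $p$ is at most
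$$2pI\eta'+\frac{AR\,Q_{l+1}}{Q_l}\le\eta.$$
This proves (12) for layer $l+1$.

**Step 4: combining the shifts.** For each output coordinate $y$, each shift $s$ and each $0\le q\le K$, put
$$\phi_{s,q}=\sum_j[2^qw_j\Pi_\tau]_{\tau,j}.$$
This is a linear form in $X_t$. For good $s$ and successful sampling,
$$|\langle\phi_{s,q}-2^qy\rangle|\le2I\eta'+\frac{2^K}{4Q_\tau}\le\frac1{400}.$$

At time $t+1$, take $M$ shots for each of $\cos(2\pi\phi_{s,q})$ and $\sin(2\pi\phi_{s,q})$. Average over the shots and over all shifts, and regard the two averages as the real and imaginary parts of a number $\zeta_q$. Add to the definition of success that each $\zeta_q$ is within $1/50$ of its conditional mean. On success,
$$\big|\zeta_q-e^{2\pi\mathrm i\,2^qy}\big|\le\frac2{100}+\frac{2\pi}{400}+\frac1{50}<\frac1{10},$$
where the first term accounts for the bad shifts. Thus $\phi_q=\arg(\zeta_q)/(2\pi)$, with $\arg0=0$, satisfies the hypothesis of Lemma 4.2.

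Each term of (4) is a function of at most four linear forms in $X_{t+1}$ with integer values in $[-mM,mM]$. By Proposition 4.1, $4R\hat y$ can be realized as a linear form in $X_{t+3}$.

**Step 5: error and size.** Apply Hoeffding's inequality conditionally at each round and take a union bound. An $M$ of polynomial size makes the failure probability at most $\varepsilon/(10(R+2)N)$.

On success, the output error is at most $\sqrt N\,R2^{-K}/2\le\varepsilon/2$. It is always at most $5R\sqrt N$, so its expectation is at most $\varepsilon$.

All layers run at every time step, with parameters that depend on neither the time nor the input. The network is acyclic, its circuits are elementary, and their number has polynomial size. ∎
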